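\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\cw}{\operatorname{cw}}
\newcommand{\rw}{\operatorname{rw}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\DT}{\textsf{DT}}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabular}{lp{0.76\textwidth}}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
\textbf{Given:} & #2\\ \textbf{Question:} & #3\\ \bottomrule
\end{tabular}\end{center}}

\title{A Clique-Width Dichotomy for Binary Networked Public Goods Games on Twin-Closed Classes under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
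We consider three problems for binary networked public goods games: computing a pure Nash equilibrium, maximizing utilitarian welfare, and maximizing egalitarian welfare. Yang and Wang solved them in polynomial time when the critical clique graph of the network is a forest. Assuming the Exponential Time Hypothesis (ETH), we determine all graph classes that can replace forests in this result. More generally, on a class of networks closed under adding true twins, or under adding false twins, each problem is polynomial-time solvable if and only if the class has bounded clique-width. For recursively enumerable classes, it suffices to assume $\mathsf{FPT}\neq\mathsf{W[1]}$. The exponent of the running time is linear in the clique-width, which is optimal under ETH.
\end{abstract}

\section{Introduction}
In a binary networked public goods game (BNPG), each vertex of a network is a player who either pays for a public good or declines to. Her benefit depends on how many members of her closed neighborhood pay. The basic computational tasks are to find a pure-strategy Nash equilibrium (PSNE) and to find profiles of maximum utilitarian or egalitarian social welfare.

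All three tasks are \textsf{NP}-hard~\cite{Yu,YW}. Yang and Wang~\cite{YW} gave polynomial-time algorithms for networks of bounded treewidth, and for networks whose critical clique graph is a forest. The critical clique graph arises by merging vertices that have the same closed neighborhood, called true twins. We ask which classes can take the place of forests. Any restriction on the critical clique graph defines a class of networks closed under adding true twins. We call a class \emph{twin-closed} if it is closed under adding true twins or closed under adding false twins. We prove the following.
\begin{itemize}
\item Under ETH, each of the three problems is polynomial-time solvable on a twin-closed class if and only if the class has bounded clique-width (Theorem~\ref{thm-main}). The class need not be hereditary. If it is recursively enumerable, ETH can be weakened to $\mathsf{FPT}\neq\mathsf{W[1]}$.
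\item Consequently, under ETH, a class $\cC$ can replace forests in the theorems of~\cite{YW} exactly when its members without true twins have bounded clique-width (Corollary~\ref{cor-critical}).
\item On each of the hard classes, the equilibrium problem stays hard with unit costs and nondecreasing externalities, and egalitarian welfare is hard to approximate within any factor (Theorem~\ref{thm-hard} and Corollary~\ref{cor-approx}).
\item For $n$ players and clique-width $w$, the problems can be solved in time $n^{O(w)}$ times a polynomial in the input size. Under ETH, time $f(w)n^{o(w)}$ is impossible (Theorems~\ref{thm-alg} and~\ref{thm-tight}).
\end{itemize}

The main contribution is hardness on \emph{every} twin-closed class of unbounded clique-width. The difficulty is that players can only count, while the structure theory of large clique-width works modulo~$2$. Packing many parities into the digits of one count requires a base comparable to the degree of the underlying graph. The exponent of the reduction then grows with this degree, over which we have no control. We work over the rationals instead. There, high connectivity transmits a vector only after multiplying it by an uncontrolled matrix. We use Ramsey's theorem to find many such matrices whose entries satisfy the same short polynomial relations, and show that one of them can undo the effect of another.

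\medskip
\noindent\textbf{Related Works.}
Yu et al.~\cite{Yu} solved the equilibrium problem on trees and cliques. Besides~\cite{YW}, the closest work is that of Maiti and Dey~\cite{MD}. They gave algorithms for bounded treewidth, circuit rank and distance to a complete graph, and proved $\mathsf{W[1]}$-hardness for treedepth. Another line of research restricts the best responses rather than the network~\cite{GN,KS}. For graphical games with explicit payoff tables, Jiang and Safari~\cite{JS} characterized the tractable classes of bounded in-degree in terms of treewidth, using Grohe's dichotomy~\cite{Grohe}; see Lampis and Lu~\cite{LL} for fine-grained bounds. Payoff tables let a player tell her neighbors apart, which a BNPG does not.

Our algorithm follows the method of Bui-Xuan, Telle, and Vatshelle~\cite{BTV} and Oum, S{\ae}ther, and Vatshelle~\cite{OSV}. Baghirova et al.~\cite{BGRS} give a general framework for neighbor-counting problems on bounded clique-width. We claim no new technique for this half of the dichotomy. In the hardness proof, the grid encoding of cliques is standard~\cite{Grohe,Cygan}. Encoding symbols as polynomials in the entries of a matrix is an idea from interference alignment~\cite{CJ,MOMK}, and our passage to small moduli is a form of Freiman isomorphism~\cite{TV}.

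\section{Preliminaries}
We use standard terminology from parameterized complexity~\cite{Cygan} and matroid theory~\cite{Oxley}. Let $[k]=\{1,\dots,k\}$. The open and closed neighborhoods of a vertex $v$ in a graph $G$ are $N_G(v)$ and $N_G[v]$. The submatrix of $M$ with rows $X$ and columns $Y$ is $M[X,Y]$.

A BNPG consists of a network $G=(V,E)$ and, for each player $v\in V$, a cost $c(v)$ and an externality function $g_v$ on $\{0,\dots,|N_G[v]|\}$. All values are nonnegative rationals, listed explicitly. As in~\cite{YW}, $g_v$ need not be monotone. A profile is the set $\mathbf{s}\subseteq V$ of investors, and it gives $v$ the payoff
\[\mu(v,\mathbf{s})=g_v(|N_G[v]\cap\mathbf{s}|)-\mathbf{1}_{\mathbf{s}}(v)\,c(v).\]

\noindent\textbf{Nash equilibria.}
A profile is a PSNE if no player gains by changing only her own action. A player with $t$ investing open neighbors compares $g_v(t+1)-g_v(t)$ with $c(v)$. The game is \emph{strict} if these are never equal. With cost~$1$ and increments in $\{0,1,2\}$, we can prescribe separately for every $t$ whether she prefers not to invest, is indifferent, or prefers to invest (see also~\cite{MD}).

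\medskip
\noindent\textbf{Social welfare.}
The utilitarian social welfare (USW) of a profile is the sum of the payoffs. Its egalitarian social welfare (ESW) is their minimum.

\medskip
\noindent\textbf{Problem formulation.}
We keep the names from~\cite{YW}. \prob{PSNEC} asks for a PSNE or the answer that there is none. \prob{USWC} and \prob{ESWC} ask for a profile of maximum USW and ESW, respectively. Solving a problem on a graph class means solving it for all games whose network lies in the class.

\medskip
\noindent\textbf{Twins and blow-ups.}
Adding a \emph{true twin} (resp.\ \emph{false twin}) of $v$ means adding a vertex adjacent exactly to $N_G[v]$ (resp.\ $N_G(v)$). A \emph{clique blow-up} of a graph $H$ replaces each vertex $v$ by a nonempty clique $K_v$, and each edge $uv$ by all edges between $K_u$ and $K_v$. A \emph{stable blow-up} uses independent sets $K_v$ instead. A twin-closed class thus contains all blow-ups of one kind of all its members. The \emph{neighborhood matrix} of $H$ is its adjacency matrix, with all diagonal entries set to $1$ for clique blow-ups and to $0$ for stable blow-ups.

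A \emph{critical clique} is a maximal set of vertices with equal closed neighborhoods. Contracting each of them gives the \emph{critical clique graph} $\mathcal{K}(G)$.

\medskip
\noindent\textbf{Width parameters.}
The clique-width $\cw(G)$ is the least number of labels needed to build $G$ by creating labeled vertices, taking disjoint unions, joining two label classes, and relabeling a class. Every blow-up of $H$ has clique-width between $\cw(H)$ and $\max\{2,\cw(H)\}$~\cite{CO}.

Let $f$ be an integer-valued symmetric submodular set function with $f(\emptyset)=0$ and $f(\{e\})\leq1$ for all elements $e$. A \emph{decomposition} is a tree of maximum degree at most three whose leaves are the elements. Each edge displays the two sets of leaves on its sides. The width is the largest value of $f$ on a displayed set, and the \emph{branch-width} of $f$ is the least width of a decomposition. If at least two leaves are marked, some edge has at least a third of the marked leaves on each side. A set $Z$ is \emph{well-linked} if $f(F)\geq\min\{|Z\cap F|,|Z\setminus F|\}$ for all $F$.

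For a graph, let $\rho(F)$ be the rank over $\mathrm{GF}(2)$ of the adjacency matrix between $F$ and its complement. The branch-width of $\rho$ is the rank-width $\rw$. Taking ranks over $\Q$ gives $\rw_\Q$. The branch-width of a matroid on $E$ with rank function $r$ is that of $\lambda(F)=r(F)+r(E\setminus F)-r(E)$. It is invariant under duality and does not increase under minors. We use these published results.
\begin{enumerate}
\item[(F1)] If the branch-width of $f$ exceeds $z$, then $f$ has a well-linked set of size $z$~\cite{OS}.
\item[(F2)] We have $\rw\leq\rw_\Q\leq\cw\leq2^{\rw+1}-1$, and $\rw_\Q$ is at most the treewidth plus one. A decomposition of rational width at most $3\rw_\Q+1$ can be found in time $2^{O(\rw_\Q)}n^{O(1)}$~\cite{OS,OSV}.
\item[(F3)] For every planar graph $\Gamma$, all binary matroids of sufficiently large branch-width have the cycle matroid of $\Gamma$ as a minor~\cite{GGW}. Cycle matroids of square grids have unbounded branch-width~\cite{HM}.
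\item[(F4)] For disjoint sets $A,B$ in a matroid on $E$, some minor on $A\cup B$ has a connectivity function $\lambda'$ with $\lambda'(A)=\min\{\lambda(F):A\subseteq F\subseteq E\setminus B\}$ (Tutte's linking theorem, see~\cite{Oxley}).
\item[(F5)] Every minor of a matroid $N$ can be written as $N/C\backslash D$, where $C$ is independent and the complement of $D$ is spanning~\cite{Oxley}.
\end{enumerate}

\noindent\textbf{Some hard problems.}
Our reductions start from the following $\mathsf{W[1]}$-hard problem.
\EP{$\kappa$-Clique}{A graph $G_0$ with vertex set $[m]$ and an integer $\kappa\geq2$.}{Does $G_0$ have $\kappa$ pairwise adjacent vertices?}
ETH states that, for some $\varepsilon>0$, \prob{3-SAT} with $n$ variables has no $O(2^{\varepsilon n})$-time algorithm. It excludes time $f(\kappa)m^{o(\kappa)}$ for \prob{$\kappa$-Clique}, for computable $f$. It also excludes a constant $e$ such that every fixed $\kappa$ admits an $O(m^e)$-time algorithm. Both statements follow from the standard reduction of \prob{3-Coloring} on $n$ vertices to \prob{$\kappa$-Clique} with $m\leq\kappa3^{\lceil n/\kappa\rceil}$~\cite[Chapter~14]{Cygan}.

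We pass through an intermediate problem. For a neighborhood matrix $M$ of $H$ and a set $U\subseteq V(H)$, define the linear forms
\[\ell_v(x)=\sum_{u\in U}M_{uv}x_u\qquad(v\in V(H)).\]
\EP{Residue Lists (RL)}{$H$, $M$, $U$, a positive integer $P$ in unary with $3\nmid P$, and lists $S_v\subseteq\Z_P$ for $v\in V(H)$, where $0\in S_v$ if $\ell_v$ is the zero form.}{Is there $x\in\Z^U$ with $\ell_v(x)\bmod P\in S_v$ for all $v$?}

\section{BNPG Solutions on Blow-ups}
This section shows that each of the three problems can express \prob{RL} using nothing but twins of the vertices of $H$.

\begin{lemma}\label{lem-games}
From an \prob{RL} instance with $h=|V(H)|$, one can construct two games on blow-ups of $H$, of the kind corresponding to $M$, with the following properties.
\begin{enumerate}
\item[(a)] The first game has a PSNE if and only if the instance has a solution. It has unit costs and nondecreasing externality functions. For clique blow-ups it is strict.
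\item[(b)] Let the second game have $n$ players. If the instance has a solution, the maximum ESW is $1$ and the maximum USW is $n$. Otherwise the maximum ESW is $0$ and the maximum USW is less than $n$.
\end{enumerate}
The construction takes time $(hP)^{O(1)}$ for clique blow-ups and $2^{O(h)}P^{O(1)}$ for stable blow-ups.
\end{lemma}

\begin{proof}
In each construction, the sets $K_u$ with $u\in U$ contain \emph{free} players. Given a profile, let $x_u$ be the number of free investors in $K_u$. We write $t$ for the number of investing open neighbors of a player.

\emph{Part (a), clique blow-ups.} The clique $K_v$ consists of the players below. Each strictly prefers to invest in the listed cases, and strictly prefers not to otherwise.
\begin{itemize}
\item Player $\alpha_v$: when $t\equiv1\pmod3$.
\item Player $\beta_v$: when $t\not\equiv1\pmod3$.
\item Player $\gamma_v$: when $t\equiv0\pmod3$ and $(t-3|N_H[v]|)\bmod P\notin S_v$.
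\item Two further players: always.
\item If $v\in U$, also $3P$ free players: when $t\equiv2\pmod3$.
\end{itemize}
Let $\sigma_v$ count the investors in the common closed neighborhood of $K_v$. An investor in $K_v$ sees $t=\sigma_v-1$, and a noninvestor sees $t=\sigma_v$. If $\sigma_v\equiv1\pmod 3$, then $\alpha_v$ wants to deviate from either action. If $\sigma_v\equiv2$, the same holds for $\beta_v$. Now let $\sigma_v\equiv0$. Then free players are content with either action, $\alpha_v$ is content exactly when she does not invest, and $\beta_v$ exactly when she does. Player $\gamma_v$ is content exactly when she does not invest and $(\sigma_v-3|N_H[v]|)\bmod P\in S_v$.

In a PSNE, therefore, exactly three nonfree players of every clique invest. So $\sigma_v=3|N_H[v]|+\ell_v(x)$, and $x$ is a solution. Conversely, since $3\nmid P$, the entries of a solution can be replaced by multiples of $3$ in $[0,3P)$ with the same residues modulo $P$. The actions just described then form a PSNE.

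\emph{Part (a), stable blow-ups.} Let $V(H)=[h]$ and $L=hP+1$. Each $K_v$ contains one player who always strictly prefers not to invest. For $u\in U$, add to $K_u$ a set of $P$ free players who are always indifferent. For each nonisolated $v$, choose a neighbor $v'$. Add an \emph{alarm group} of $2^{2v}L$ players to $K_v$ and an \emph{echo group} of $2^{2v+1}L$ players to $K_{v'}$. Their preferences are strict. The echo players prefer to invest exactly when bit $2v$ of $\lfloor t/L\rfloor$ is $1$. The alarm players prefer to invest exactly when bit $2v+1$ is $0$ and $(t\bmod L)\bmod P\notin S_v$.

All members of a group see the same $t$, so they act alike in a PSNE. For players of $K_v$ we then have $t\bmod L=\ell_v(x)$, and the bits of $\lfloor t/L\rfloor$ record which adjacent groups invest. If $x$ violated the list of a nonisolated $v$, its echo group would copy its alarm group, while the alarm group would do the opposite of the echo group. This is impossible. For isolated $v$, we have $\ell_v(x)=0\in S_v$. Conversely, a solution with entries in $[0,P)$ gives a PSNE in which only free players invest.

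\emph{Part (b).} Put one \emph{checker} in each $K_v$. Her cost is $1$, and her externality at $i$ is $1$ if $i\bmod P\in S_v$ and $0$ otherwise. For $u\in U$, add to $K_u$ a set of $P$ free players with cost $0$ and constant externality $1$. All payoffs are integers and at most $1$. They all equal $1$ exactly when no checker invests and $x$ is a solution. As the empty profile has nonnegative ESW, the claim follows.
\end{proof}

A first consequence is a lower bound on the exponent, obtained by the usual Sidon set encoding.

\begin{theorem}\label{thm-tight}
Unless ETH fails, none of \prob{PSNEC}, \prob{USWC} and \prob{ESWC} can be solved in time $f(w)n^{o(w)}$, where $n$ is the number of players, $w$ is the clique-width and $f$ is computable. This holds even when all input values are integers of magnitude $O(n)$.
\end{theorem}

\begin{proof}
Let $(G_0,\kappa)$ be a \prob{$\kappa$-Clique} instance. Obtain $H$ from a complete graph on a set $U$ of $\kappa$ vertices by subdividing every edge once. Giving each vertex of $U$ its own label shows that $\cw(H)\leq\kappa+2$. We use clique blow-ups. Then $\ell_u(x)=x_u$ for $u\in U$, and the vertex subdividing $uv$ has the form $x_u+x_v$.

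Let $\varphi(a)=a+(2m+1)a^2$ for $a\in[m]$, and let $P=6\varphi(m)+1$. The number $\varphi(a)+\varphi(b)<P$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$. Give the vertices of $U$ the list $\varphi([m])$, and the other vertices the list $\{\varphi(a)+\varphi(b):ab\in E(G_0)\}$. A solution exists exactly when $G_0$ has a clique of size $\kappa$. Lemma~\ref{lem-games} yields games with $O(\kappa^2m^3)$ players and clique-width at most $\kappa+2$.
\end{proof}

\section{Games with Unbounded Clique-Width}
In the last proof we were free to choose $H$. Now we only know that its clique-width is large. We first find a set $U$ for which the forms $\ell_v$ are highly connected, and then use this connectivity to carry information.

Let $M$ be a neighborhood matrix of $H$ and let $V=V(H)$. Denote by $N$ the column matroid of $[\,I\mid M\,]$ over $\mathrm{GF}(2)$. We write $v^0$ and $v^1$ for the columns indexed by $v$ in $I$ and in $M$, and extend this notation to sets.

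\begin{lemma}\label{lem-double}
If $N$ has branch-width at most $b$, where $b\geq1$, then $\rw(H)\leq14b+1$.
\end{lemma}

\begin{proof}
Let $r(X,Y)$ be the binary rank of $M[X,Y]$. As $M$ is symmetric, $r(X,Y)=r(Y,X)$. The set $X^0\cup Y^1$ has rank $|X|+r(V\setminus X,Y)$ in $N$, so
\begin{equation}\label{eq-lambda}
\lambda(X^0\cup Y^1)=r(X,V\setminus Y)+r(Y,V\setminus X).
\end{equation}
Fix a decomposition of $N$ of width at most $b$. If the lemma fails, (F1) gives a set $Z\subseteq V$ of size $14b+1$ that is well-linked for $\rho$.

Choose a displayed set $X^0\cup Y^1$ that leaves at least a third of $Z^0$ on each side. Put
\[W_0=V\setminus(X\cup Y),\quad W_1=X\cap Y,\quad D_0=X\setminus Y,\quad D_1=Y\setminus X,\quad D=D_0\cup D_1.\]
By~\eqref{eq-lambda},
\[\rho(W_0)\leq r(X,W_0)+r(Y,W_0)\leq b,\qquad \rho(W_1)\leq r(W_1,V\setminus Y)+r(W_1,V\setminus X)\leq b.\]
The set $W_0$ misses $Z\cap X$ and the set $W_1$ misses $Z\setminus X$, both of size greater than $b$. By well-linkedness, each $W_i$ contains at most $b$ vertices of $Z$. Hence $|Z\cap D|>12b$.

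Next mark the leaves $(Z\cap D_0)^0\cup(Z\cap D_1)^1$, and choose a displayed set $\hat X^0\cup\hat Y^1$ that leaves at least a third of them on each side. Let $F=(D_0\cap\hat X)\cup(D_1\cap\hat Y)$ and $F'=D\setminus F$. Both contain more than $4b$ vertices of $Z$, so $\rho(F)>4b$. However, $M[F,V\setminus F]$ splits into blocks as follows.
\begin{itemize}
\item The columns in $W_0\cup W_1$ have rank at most $2b$.
\item The blocks $M[F\cap D_0,F'\cap D_0]$ and $M[F\cap D_1,F'\cap D_1]$ lie in $M[X,V\setminus Y]$ and $M[Y,V\setminus X]$. Their ranks sum to at most $b$.
\item The blocks $M[F\cap D_0,F'\cap D_1]$ and $M[F\cap D_1,F'\cap D_0]$ lie in $M[\hat X,V\setminus\hat Y]$ and $M[\hat Y,V\setminus\hat X]$. Their ranks also sum to at most $b$.
\end{itemize}
Thus $\rho(F)\leq4b$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-U}
For every $b$ there is $w$ with the following property. If $\cw(H)\geq w$, then for some $U\subseteq V$ the matroid of the forms $(\ell_v)_{v\in V}$ over $\Q$ has branch-width greater than $b$.
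\end{lemma}

\begin{proof}
Take a $2$-connected square grid $\Gamma_0$ whose cycle matroid has branch-width greater than $b$. Replace each edge of $\Gamma_0$ by a copy of $\Gamma_0$, identifying the ends of the edge with two corners of the copy. The resulting graph $\Gamma$ is planar. By (F2), Lemma~\ref{lem-double} and (F3), its cycle matroid is a minor of $N$ when $w$ is large. Each edge of $\Gamma$ is thereby an element of $V^0$ or of $V^1$.

If some copy has all its edges in $V^0$, restrict to that copy. Otherwise select an edge in $V^1$ from each copy. By $2$-connectivity, each copy has a path through its selected edge between its two chosen corners. Delete all edges off these paths and contract the unselected edges on them. In either case we obtain the cycle matroid of $\Gamma_0$ as a minor whose ground set lies within $V^0$ or within $V^1$.

The dual of $N$ is represented by $[\,M^{\mathsf T}\mid I\,]=[\,M\mid I\,]$. So exchanging $v^0$ with $v^1$ for all $v$ is an isomorphism from $N$ to its dual. After dualizing the minor if necessary, we have a minor $N'$ of $N$ with branch-width greater than $b$ and ground set $F\subseteq V^1$.

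Write $N'=N/C\backslash D$ as in (F5). Let $\tilde N$ be the column matroid of $[\,I\mid M\,]$ over $\Q$, and let $\tilde N'=\tilde N/C\backslash D$. Rational ranks are at least binary ranks. Hence $C$ is independent and $C\cup F$ has rank $|V|$ in both $N$ and $\tilde N$. It follows that every subset of $F$ has at least the same rank in $\tilde N'$ as in $N'$, with equality for $F$ itself. The connectivity function of $\tilde N'$ therefore dominates that of $N'$, and $\tilde N'$ has branch-width greater than $b$.

Let $U=\{u:u^0\in D\}$. Deleting $U^0$ and contracting $(V\setminus U)^0\subseteq C$ turns $\tilde N$ into the column matroid of $M[U,V]$. This is the matroid of the forms $\ell_v$, and it has $\tilde N'$ as a minor.
\end{proof}

We now describe the alphabet in which information will be sent. Fix $k\geq2$ and indeterminates $X_{ri}$ for $r,i\in[k]$. Let $\cP_j$ be the finite set of integer polynomials in these indeterminates that have total degree at most $j$ and whose coefficients have absolute values summing to at most $k^j$. Then $\cP_0=\{-1,0,1\}$, the sets $\cP_j$ are nested, and
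\begin{equation}\label{eq-closure}
\sum_{i=1}^kX_{ri}\pi_i\in\cP_{j+1}\qquad\text{for all }r\in[k]\text{ and }\pi_1,\dots,\pi_k\in\cP_j.
\end{equation}
For a $k\times k$ matrix $T$, let $\pi(T)$ be the number obtained by substituting the entry $T(r,i)$ for $X_{ri}$.

\begin{lemma}\label{lem-links}
For all $z\geq k\geq2$ there is $b$ with the following property. Let $(\ell_v)_{v\in V}$ be rational linear forms, indexed by a linearly ordered set, whose matroid has branch-width greater than $b$. Then there are disjoint subsets $Z$ and $B=\{b_1,\dots,b_k\}$ of $V$ with $|Z|=z$, an integer $j\geq0$, and an equivalence relation $\sim$ on $\cP_{j+1}$ such that:
\begin{enumerate}
\item[(i)] If $\nu$ classes of $\sim$ meet $\cP_j$, then $\nu\geq3$ and $\sim$ has at most $\nu^2$ classes.
\end{enumerate}
Moreover, for each $A=\{a_1<\dots<a_k\}\subseteq Z$ there are a set $C_A\subseteq V\setminus(A\cup B)$ and an invertible matrix $T_A\in\Q^{k\times k}$ such that:
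\begin{enumerate}
\item[(ii)] The forms indexed by $A\cup C_A$ are linearly independent.
\item[(iii)] For each $r\in[k]$, the form $\ell_{b_r}-\sum_iT_A(r,i)\ell_{a_i}$ lies in the span of the forms indexed by $C_A$.
\item[(iv)] For $\pi,\pi'\in\cP_{j+1}$, we have $\pi(T_A)=\pi'(T_A)$ if and only if $\pi\sim\pi'$.
\end{enumerate}
The integer $j$ is bounded by a computable function of $k$.
\end{lemma}

\begin{proof}
We have $\log|\cP_j|\leq(j+1)^{k^2}\log(2k^j+1)$, which grows polynomially in $j$. Choose the least $J$ with $|\cP_J|<3^{2^J}$. It depends only on $k$.

By (F1), there is a well-linked set $Y$ of size $b$. Fix a $k$-subset $B\subseteq Y$, and consider any $k$-subset $A\subseteq Y\setminus B$. Every set $F$ with $A\subseteq F\subseteq V\setminus B$ has $\lambda(F)\geq k$. By (F4), some minor on $A\cup B$, with rank function $r'$, satisfies
\[k\leq r'(A)+r'(B)-r'(A\cup B)\leq\min\{r'(A),r'(B)\}\leq k.\]
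So $A$ and $B$ are both bases of this minor. By (F5), we may take its contracted set $C_A$ to be independent. The minor is represented by the forms of $A\cup B$ modulo the span of those of $C_A$. This gives (ii) and (iii), where $T_A$ is the change-of-basis matrix.

Color $A$ by the equivalence relation ``$\pi(T_A)=\pi'(T_A)$'' on $\cP_J$. The number of colors is bounded in terms of $k$, however large the entries of $T_A$ may be. If $b$ is large enough, Ramsey's theorem gives a set $Z\subseteq Y\setminus B$ of size $z$ all of whose $k$-subsets have the same color $\sim$.

Let $\nu_j$ be the number of classes of $\sim$ that meet $\cP_j$. Then $\nu_0=3$. If $\nu_{j+1}>\nu_j^2$ held for all $j<J$, we would have $\nu_J\geq3^{2^J}>|\cP_J|$. Hence $\nu_{j+1}\leq\nu_j^2$ for some $j<J$. Restricting $\sim$ to $\cP_{j+1}$ gives (i) and (iv).
\end{proof}

We can now prove the hardness half of the dichotomy.

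\begin{theorem}\label{thm-hard}
Let $\cN$ be a twin-closed class of unbounded clique-width. Assume ETH, or assume that $\cN$ is recursively enumerable and $\mathsf{FPT}\neq\mathsf{W[1]}$. Then none of \prob{PSNEC}, \prob{USWC} and \prob{ESWC} is polynomial-time solvable on $\cN$. For \prob{PSNEC} this holds with unit costs and nondecreasing externality functions, and the games may also be required to be strict if $\cN$ is closed under adding true twins.
\end{theorem}

\begin{proof}
We reduce \prob{$\kappa$-Clique} to \prob{RL} on a graph $H\in\cN$ that depends only on $\kappa$. The running time will be polynomial in $m$ with an exponent independent of $\kappa$ and $H$.

Let $k=\kappa(\kappa-1)$ and $z=\kappa^2$. Choose $H\in\cN$ of sufficiently large clique-width, and let $M$ be its neighborhood matrix for a kind of blow-up under which $\cN$ is closed. Lemmas~\ref{lem-U} and~\ref{lem-links} provide $U$, $Z$, $B$, $j$, $\sim$ and $\nu$.

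\emph{The grid.} Arrange $Z$ as a $\kappa\times\kappa$ array, filling it row by row in increasing order. Obtain $A_1,A_2,A_3,A_4$ from $Z$ by removing the last column, the first column, the last row and the first row, respectively. Each has size $k$. The $i$th element of $A_2$ lies immediately to the right of the $i$th element of $A_1$. The $i$th element of $A_4$ lies immediately below the $i$th element of $A_3$. For $\tau\in[4]$, write $C_\tau=C_{A_\tau}$ and $T_\tau=T_{A_\tau}$.

A \emph{label} for a cell is a pair $(y,y')$ of vertices of $G_0$, where $y=y'$ if the cell is on the diagonal and $yy'\in E(G_0)$ otherwise. A labeling is \emph{consistent} if first entries are constant along rows and second entries are constant along columns. A consistent labeling exists if and only if $G_0$ has a clique of size $\kappa$, the clique being the one listed on the diagonal.

\emph{Codewords.} Let $d$ be the least positive integer with $\nu^d\geq m$. Then $d\leq m$ and $\nu^d\leq\nu m$. Extend $\sim$ coordinatewise to $d$-tuples, and assign pairwise inequivalent tuples $\omega(y)\in\cP_j^d$ to the vertices $y$ of $G_0$. By (i), the number $R$ of classes in $\cP_{j+1}^d$ is at most $(\nu m)^2$. All computations below use one representative per class.

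\emph{Moduli.} There is an integer $p_0\geq3$, independent of $G_0$, such that the following holds for every prime $p>p_0$ and every $\tau\in[4]$. The entries of $T_\tau$ and the coefficients witnessing (iii) have denominators prime to $p$. Statements (ii) and (iii) for $A_\tau$ remain true modulo $p$. Finally, inequivalent members of $\cP_{j+1}$ take distinct values modulo $p$ at $T_\tau$. Indeed, these conditions exclude only finitely many primes.

Put $L=\max\{p_0,dR^2\}$. By Bertrand's postulate, there are four distinct primes $p_1,\dots,p_4$ in $(L,16L]$. For $\theta_\tau\in\Z_{p_\tau}$ and a tuple $\pi=(\pi^{(1)},\dots,\pi^{(d)})\in\cP_{j+1}^d$, define
\[h_\tau(\pi)=\sum_{e=1}^d\theta_\tau^{e-1}\,\pi^{(e)}(T_\tau)\ \in\Z_{p_\tau}.\]
Equivalent tuples have equal values by (iv). Two inequivalent tuples have equal values for at most $d-1$ choices of $\theta_\tau$. As $p_\tau>dR^2$, we can find by trial a value $\theta_\tau$ such that
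\begin{equation}\label{eq-hash}
h_\tau(\pi)=h_\tau(\pi')\iff\pi\sim\pi'\qquad(\pi,\pi'\in\cP_{j+1}^d).
\end{equation}

For a sequence $\Omega=(\omega_1,\dots,\omega_k)$ of tuples in $\cP_j^d$, put $(X\Omega)_r=\sum_iX_{ri}\omega_i$. This tuple lies in $\cP_{j+1}^d$ by~\eqref{eq-closure}. Say that $x\in\Z^U$ \emph{sends $\Omega$ in layer $\tau$} if, modulo $p_\tau$, all forms of $C_\tau$ vanish at $x$ and the $i$th form of $A_\tau$ takes the value $h_\tau(\omega_i)$ for every $i$. By (ii), every $\Omega$ is sent by some $x$. By (iii), every such $x$ satisfies
\begin{equation}\label{eq-send}
\ell_{b_r}(x)\equiv\sum_{i=1}^kT_\tau(r,i)\,h_\tau(\omega_i)\equiv h_\tau\big((X\Omega)_r\big)\pmod{p_\tau}\qquad(r\in[k]).
\end{equation}

\emph{Lists.} Let $P=p_1p_2p_3p_4$ and identify $\Z_P$ with $\prod_\tau\Z_{p_\tau}$. The list $S_v$ consists of all $(\sigma_1,\dots,\sigma_4)$ satisfying the following conditions.
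\begin{enumerate}
\item[(L1)] $\sigma_\tau=0$ for each $\tau$ with $v\in C_\tau$.
\item[(L2)] If $v\in Z$, there is a label $(y,y')$ for $v$ such that, for each $\tau$ with $v\in A_\tau$, we have $\sigma_\tau=h_\tau(\omega(y))$ if $\tau\leq2$ and $\sigma_\tau=h_\tau(\omega(y'))$ if $\tau\geq3$.
\item[(L3)] If $v\in B$, then $(\sigma_1,\dots,\sigma_4)=(h_1(\pi),h_2(\pi),h_3(\pi'),h_4(\pi'))$ for some $\pi,\pi'\in\cP_{j+1}^d$.
\end{enumerate}
The forms of $Z\cup B$ are nonzero, and all other lists contain $0$. So this is an \prob{RL} instance. We claim that a consistent labeling exists if and only if it has a solution. For a labeling, let $\Omega_\tau$ list the codewords of the first entries (if $\tau\leq2$) or second entries (if $\tau\geq3$) of the cells of $A_\tau$, in order. The labeling is consistent exactly when $\Omega_1=\Omega_2$ and $\Omega_3=\Omega_4$.

$(\Rightarrow)$ Take a consistent labeling. By the Chinese remainder theorem, a single $x\in\Z^U$ sends $\Omega_\tau$ in layer $\tau$ for all four $\tau$. It satisfies (L1) and (L2). By~\eqref{eq-send}, it satisfies (L3) at $b_r$ with $\pi=(X\Omega_1)_r$ and $\pi'=(X\Omega_3)_r$.

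$(\Leftarrow)$ Take a solution $x$, and give each cell a label witnessing (L2). Together with (L1), this says that $x$ sends $\Omega_\tau$ in layer $\tau$. Fix $r$, and let $\pi$ be the first tuple witnessing (L3) at $b_r$. By~\eqref{eq-send} and~\eqref{eq-hash},
\[(X\Omega_1)_r\sim\pi\sim(X\Omega_2)_r.\]
Now evaluate both outer tuples at the \emph{same} matrix $T_1$. Let $\Omega_\tau(T_1)$ be the rational $k\times d$ matrix obtained by evaluating all polynomials of $\Omega_\tau$ at $T_1$. Since $r$ was arbitrary, (iv) gives
\[T_1\cdot\Omega_1(T_1)=T_1\cdot\Omega_2(T_1).\]
As $T_1$ is invertible, $\Omega_1(T_1)=\Omega_2(T_1)$. By (iv), corresponding codewords of $\Omega_1$ and $\Omega_2$ are equivalent, and hence equal. The same argument gives $\Omega_3=\Omega_4$. So the labeling is consistent.

\emph{Running time.} We have $L\leq\max\{p_0,\nu^4m^5\}$, so $P=O(m^{20})$ with a hidden constant depending only on $\kappa$. The primes, the values $\theta_\tau$ and each list can be computed in time polynomial in $P$. Applying Lemma~\ref{lem-games} produces games with networks in $\cN$ and with the stated restrictions. The total time is $f(\kappa)m^{O(1)}$, with an absolute exponent. A polynomial-time algorithm for any of the three problems on $\cN$ would thus solve \prob{$\kappa$-Clique} in time $O(m^e)$ for every fixed $\kappa$, with $e$ independent of $\kappa$. This contradicts ETH.

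Finally, let $\cN$ be recursively enumerable. For given $H$ and $\kappa$ there are finitely many choices of $U$, $Z$, $B$, $j$ and the sets $C_A$. Conditions (ii) and (iii) determine the matrices $T_A$, and (i)--(iv) can be tested. We may therefore enumerate $\cN$ until a suitable graph appears, and then compute $p_0$. This makes the reduction uniform with $f$ computable, so a polynomial-time algorithm would give $\mathsf{FPT}=\mathsf{W[1]}$.
\end{proof}

In the games of Lemma~\ref{lem-games}(b), a profile of positive ESW exists exactly for yes-instances. This gives the following.

\begin{corollary}\label{cor-approx}
Under the assumptions of Theorem~\ref{thm-hard}, no polynomial-time algorithm approximates \prob{ESWC} on $\cN$ within any finite factor, even one depending on the input size.
\end{corollary}

\section{Networks with Bounded Clique-Width}
It remains to give the algorithms. We use the neighborhood-count tables of~\cite{BTV,OSV} without truncating the counts. No decomposition has to be supplied.

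\begin{theorem}\label{thm-alg}
For a game with $n\geq2$ players and network $G$, each of \prob{PSNEC}, \prob{USWC} and \prob{ESWC} can be solved in time $n^{O(\rw_\Q(G))}$ times a polynomial in the input size. In particular, the exponent is at most linear in the clique-width and in the treewidth of $G$.
\end{theorem}

\begin{proof}
We treat the problems together. Give a player $v$ with action $a\in\{0,1\}$ and $t$ investing open neighbors a score $\psi_v(a,t)$, and combine the scores by an operation $\odot$. For \prob{USWC} and \prob{ESWC}, the score is $g_v(t+a)-a\,c(v)$, and $\odot$ is addition and minimum, respectively. For \prob{PSNEC}, the score is $1$ if $a$ is a best response to $t$ and $0$ otherwise, and $\odot$ is minimum. In all cases it suffices to maximize the combined score.

Use (F2) to find a decomposition of rational width $w\leq3\rw_\Q(G)+1$. Subdivide an edge to create a root, and suppress the other nodes of degree two. Let $V_i$ be the set of players below node $i$. For $X,S\subseteq V$, let $\operatorname{cnt}_X(S)=(|N_G(v)\cap S|)_{v\in X}$, and put
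\[\mathsf{Out}_i=\{\operatorname{cnt}_{V\setminus V_i}(S):S\subseteq V_i\},\qquad
\mathsf{In}_i=\{\operatorname{cnt}_{V_i}(S):S\subseteq V\setminus V_i\}.\]
Each of these sets consists of sums of columns of a matrix of rational rank at most $w$. Such a sum is determined by its entries on a row basis. Each set therefore has at most $(n+1)^w$ members, and can be listed by adding one column at a time and discarding duplicates.

For $\alpha\in\mathsf{Out}_i$ and $\beta\in\mathsf{In}_i$, define
\[\DT_i(\alpha,\beta)=\max_{\substack{S\subseteq V_i\\ \operatorname{cnt}_{V\setminus V_i}(S)=\alpha}}\ \bigodot_{v\in V_i}\psi_v\big(\mathbf{1}_S(v),\,|N_G(v)\cap S|+\beta(v)\big).\]
At a leaf we try both actions. Suppose that $i$ has children $y$ and $z$. For a triple $(\alpha_y,\alpha_z,\beta)\in\mathsf{Out}_y\times\mathsf{Out}_z\times\mathsf{In}_i$, let
\[\alpha=\alpha_y|_{V\setminus V_i}+\alpha_z|_{V\setminus V_i},\qquad
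\beta_y=\beta|_{V_y}+\alpha_z|_{V_y},\qquad
\beta_z=\beta|_{V_z}+\alpha_y|_{V_z}.\]
These vectors belong to $\mathsf{Out}_i$, $\mathsf{In}_y$ and $\mathsf{In}_z$, as each is realized by a union of two disjoint sets. Then $\DT_i(\alpha,\beta)$ is the maximum of
\[\DT_y(\alpha_y,\beta_y)\odot\DT_z(\alpha_z,\beta_z)\]
over all pairs $(\alpha_y,\alpha_z)$ that yield $\alpha$. To see this, let $S_y\subseteq V_y$ and $S_z\subseteq V_z$ realize $\alpha_y$ and $\alpha_z$. Every $v\in V_y$ satisfies
\[|N_G(v)\cap(S_y\cup S_z)|+\beta(v)=|N_G(v)\cap S_y|+\beta_y(v),\]
and symmetrically for $V_z$. As $\odot$ is monotone, the sets $S_y$ and $S_z$ can be optimized separately.

The root has a single entry, which is the optimum. Storing the maximizing choices yields an optimal profile. There are $O(n)$ nodes and at most $(n+1)^{3w}$ triples at each.
\end{proof}

Theorems~\ref{thm-hard} and~\ref{thm-alg} together give the main result.

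\begin{theorem}\label{thm-main}
Let $\cN$ be a twin-closed class. Assume ETH, or assume that $\cN$ is recursively enumerable and $\mathsf{FPT}\neq\mathsf{W[1]}$. Then each of \prob{PSNEC}, \prob{USWC} and \prob{ESWC} is polynomial-time solvable on $\cN$ if and only if $\cN$ has bounded clique-width.
\end{theorem}

\begin{corollary}\label{cor-critical}
Assume ETH and let $\cC$ be any graph class. Each of the three problems is polynomial-time solvable on the networks $G$ with $\mathcal{K}(G)\in\cC$ if and only if the members of $\cC$ without true twins have bounded clique-width. For minor-closed $\cC$, this happens if and only if $\cC$ excludes a planar graph.
\end{corollary}

\begin{proof}
Critical clique graphs have no true twins, and a graph without true twins is the critical clique graph of each of its clique blow-ups. So the networks in question are exactly the clique blow-ups of the members of $\cC$ without true twins. They form a twin-closed class, whose clique-width is bounded exactly when that of those members is. Theorem~\ref{thm-main} applies.

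A minor-closed class that excludes a planar graph has bounded treewidth~\cite{RS}, and hence bounded clique-width. Any other minor-closed class contains all square grids, which have no true twins and have unbounded clique-width~\cite{GR}.
\end{proof}

Theorem~\ref{thm-main} also rules out, under ETH, polynomial-time algorithms on unit interval graphs and on bipartite permutation graphs. These classes are closed under adding true and false twins, respectively, and both have unbounded clique-width~\cite{GR,BL}.

Two examples explain the form of the theorem. First, the closure assumption cannot be dropped. The $n$-vertex graphs with at most $\log n$ nonisolated vertices have unbounded clique-width, yet all three problems are solved on them in polynomial time by enumerating the actions of those vertices. Second, the $n$-vertex graphs of clique-width at most $2+\log n$ form a twin-closed class of unbounded clique-width on which Theorem~\ref{thm-alg} gives quasipolynomial time. So the lower bound cannot be replaced by \textsf{NP}-hardness for all classes, unless every problem in \textsf{NP} has a quasipolynomial-time algorithm.

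\end{document}
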